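# Analysis of Separable Bounds for Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial of degree $d$ can be bounded over a polytope by writing it as a sum of univariate functions of linear forms and convexifying each term. We study the best bound obtainable in this way, allowing any number of terms and arbitrary continuous functions. We prove that it never exceeds the bound obtained by substituting symmetric matrices for the variables, and is therefore dominated by a semidefinite moment relaxation of degree at most $d+1$. Over a box in $\mathbb{R}^n$, the separable and matrix bounds coincide for all polynomials of degree at most $d$ if and only if $n\le 2$ or $d\le 2$. For quadratics over a box, both equal Shor's bound. For the product of $p$ nonnegative variables whose upper bounds are at least a fixed multiple $r>1$ of their lower bounds, every separable bound is negative outside a fraction of the box that is exponentially small in $p$.

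**Key words:** Convex envelopes, Separable programming, Ridge functions, Semidefinite relaxations

## 1. Introduction

We study lower bounds for a polynomial $f$ over a polytope $K\subset\mathbb{R}^n$ that are derived from an identity of the form:

$$f(y)=\sum_{k=1}^N g_k(a_k\cdot y),\qquad y\in K. \tag{1}$$

The summands are called *ridge functions*, and the univariate functions $g_k$ are their *profiles*. Replacing each profile by its convex envelope over the range of its argument gives the convex underestimator

$$\sum_{k=1}^N conv_{g_k}(a_k\cdot y). \tag{2}$$

Identities of this kind turn nonseparable problems into separable programs [7]. They underlie the eigenvalue and diagonal-perturbation relaxations of quadratic programs, as well as mixed-integer models built from univariate piecewise linear functions [6]. When the right side of (1) is a neural network with one hidden layer, (2) is its best neuron-by-neuron relaxation [16].

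Ryoo and Sahinidis [15], extending work of Hamed [8], compare four bounding schemes for the product $\varphi^p(y)=y_1\cdots y_p$. Their exponent transformation, `Expo`, is the instance of (1) in which the profiles are $2^{p-1}$ multiples of $t^p$. They conjecture that it is dominated by the other three schemes, which include recursive arithmetic intervals (`rAI`) and the logarithmic transformation (`Loga`). The recursive scheme and the envelopes of monomials have since been analyzed in detail [1, 13].

However, `Expo` uses only one of infinitely many identities. Its weakness could be due either to a poor choice of identity or to separation itself. To decide this, one has to optimize (2) over all identities (1).

The results we know of concern special families. For quadratics, the best diagonal perturbations and related decompositions into quadratic terms are described by semidefinite programs [5, 19, 22]. Bärmann et al. [6] show that several standard separations of $y_1y_2$ give weaker relaxations than McCormick's inequalities [14]. Zha et al. [21] develop an arithmetic for estimators that are separable in the original variables. The general problem is harder because terms of arbitrarily high degree may cancel in (1), and such terms can strictly improve the bound, even for a quadratic (Example 1).

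This paper treats all identities at once. The starting observation is that (1) remains valid when the variables are replaced by noncommuting symmetric matrices. We prove the following.

- Over any polytope, every bound (2) is dominated by a *matrix bound*, and hence by a moment relaxation of degree at most $\deg f+1$ (Theorem 2). For fixed degree, both are semidefinite programs of polynomial size.
- The supremum of (2) *equals* the matrix bound for polynomials of every degree over a polygon, and for quadratics over a box of any dimension. Over boxes, equality fails for some cubic in every dimension $n\ge3$ (Theorems 3–6).
- For $\varphi^p$ over nonnegative boxes with ratios of bounds at least $r>1$, and $p$ large, the minimum of the best separable bound is negative and, up to a factor depending only on $r$, as large in magnitude as the maximum of $\varphi^p$. Outside an exponentially small fraction of the box, every separation is weaker than `rAI` and, where it is defined, `Loga` (Theorem 7).

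Several tools come from operator theory. The substitution of matrices is the Weyl calculus of Anderson [4], whose associated signed distributions have nonnegative one-dimensional marginals; see Schwonnek and Werner [18]. Theorem 3 is a converse to this fact in the plane. Its proof adapts an argument from the model theory of Agler and Young [3], and related two-variable representation theorems appear in [2, 11]. Lemma 2 is a known construction, used by Helton, Klep and McCullough [10].

Section 2 defines the three bounds and derives a dual description of the separable one. Section 3 compares them and applies the results to products. Section 4 gives conclusions.

## 2. Bounding Schemes

Throughout, $K=\{y:\ell_i(y)\ge0\text{ for all }i\}$ is a polytope with nonempty interior, given by finitely many nonconstant affine functions $\ell_i$. By Farkas' lemma and the boundedness of $K$, every affine function that is nonnegative on $K$, including the constant $1$, is a nonnegative combination of the $\ell_i$. The polynomial $f$ has degree at most $d$, and $\kappa:=\lfloor d/2\rfloor$. We write:

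- $I_a$: the interval $\{a\cdot y:y\in K\}$, for $a\ne0$
- $conv_f$: the convex envelope of $f$ over $K$
- $sep_f,\ mat_f,\ mom_f$: the bounds defined in Sections 2.1–2.3

### 2.1. SEPARATION INTO RIDGE FUNCTIONS

A *ridge sum* is an expression $\sum_{k=1}^N g_k(a_k\cdot y)$ with each $g_k$ continuous on $I_{a_k}$. Its *bound* is the continuous convex function (2), with the envelopes taken over the intervals $I_{a_k}$. We define $sep_f$ as the pointwise supremum of the bounds of all ridge sums that equal $f$ on $K$. Such sums exist because powers of linear forms span the polynomials. The function $sep_f$ is convex, and $sep_f\le conv_f$.

Let $\mathcal P$ be the convex cone generated by the polynomials $g(a\cdot y)$, where $g$ is a univariate polynomial that is nonnegative on $I_a$. A linear functional $L$ on the space of all polynomials is *admissible* if $L(1)=1$ and $L\ge0$ on $\mathcal P$. Its *mean* $(L(y_1),\dots,L(y_n))$ lies in $K$. By the Weierstrass and Riesz theorems, for each $a\ne0$ there is a unique probability measure $\mu_a$ on $I_a$ such that

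$$\int t^k\,d\mu_a(t)=m_k(a):=L\big((a\cdot y)^k\big),\qquad k=0,1,\dots \tag{3}$$

After smoothing, an admissible functional is given by a signed density.

LEMMA 1. *Let $L$ be admissible, let $\rho$ be a smooth probability density supported in $K$, and let $0<\delta<1$. There is a smooth function $w$, vanishing outside $K$, such that every polynomial $h$ satisfies*

$$\int hw=L_\delta(h):=\int L\big(h((1-\delta)y+\delta z)\big)\,\rho(z)\,dz .$$

*For every $a\neq0$, the image of $w(y)\,dy$ under $y\mapsto a\cdot y$ is a probability measure on $I_a$.*

*Proof.* Let $R=\max_K|y|$. The form $m_k$ satisfies $|m_k(a)|\le R^k|a|^k$ for real $a$. By polarization, $|m_k(a+ib)|\le(eR)^k(|a|+|b|)^k$. Hence

$$F(a):=\sum_{k\ge0} \frac{i^k m_k(a)}{k!}$$

is entire and of exponential type. For real $a\ne0$ it equals $\int e^{it}d\mu_a(t)$, so it is bounded on $\mathbb{R}^n$.

By the Paley–Wiener–Schwartz theorem [17], such a function is the Fourier transform of a compactly supported distribution. This distribution agrees with $L$ on polynomials. Scale it by $1-\delta$ and convolve it with the density of $\delta z$. The result is a smooth, compactly supported $w$ that represents $L_\delta$.

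The image of $w\,dy$ under $y\mapsto a\cdot y$ has the moments of $(1-\delta)t+\delta\,a\cdot z$, where $t\sim\mu_a$ and $z\sim\rho$ are independent. Both measures have compact support, so they coincide. In particular, $w$ integrates to zero over every hyperplane that misses $K$. Helgason's support theorem [9, Chapter I] states that a continuous, compactly supported function with this property vanishes outside the compact convex set $K$. □

THEOREM 1.

(i) *For $\bar y\in K$, $\ sep_f(\bar y)=\min\{L(f):L\text{ admissible with mean }\bar y\}$.*

(ii) *$\min_K sep_f=\sup\{\gamma:f-\gamma\in\mathcal P\}$.*

(iii) *If a sequence of ridge sums converges to $f$ uniformly on $K$, then at each interior point $\bar y$ the upper limit of their bounds is at most $sep_f(\bar y)$.*

*Proof.* Let $L$ be admissible with mean $\bar y$. Take $w$ from Lemma 1, and let $c$ be the mean of $\rho$. Consider a ridge sum $h$ with bound $B$. Jensen's inequality, applied to each one-dimensional image of $w\,dy$, gives

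$$B\big((1-\delta)\bar y+\delta c\big)\le\int hw\le L_\delta(f)+\max_K|h-f|\int|w|. \tag{4}$$

Taking $h=f$ and $\delta\to0$, we obtain $B(\bar y)\le L(f)$. Thus $sep_f(\bar y)\le L(f)$.

For the converse, define for each polynomial $h$

$$\sigma(h):=\sup\{\alpha(\bar y):\alpha\text{ affine},\ h-\alpha\in\mathcal P\}.$$

Since $h$ is a sum of polynomial ridge functions, $h+C\in\mathcal P$ for large $C$. Also $\sigma(h)\le h(\bar y)$. Hence $\sigma$ is finite, superadditive and positively homogeneous.

The Hahn–Banach theorem gives a linear functional $L\ge\sigma$ with $L(f)=\sigma(f)$. It is nonnegative on $\mathcal P$. Applying $L\ge\sigma$ to $\pm\alpha$ shows that $L(\alpha)=\alpha(\bar y)$ for affine $\alpha$. So $L$ is admissible with mean $\bar y$. A representation of $f-\alpha$ in $\mathcal P$ yields a ridge sum for $f$ whose bound is at least $\alpha$. Therefore $L(f)=\sigma(f)\le sep_f(\bar y)$, which proves (i).

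Let $\gamma^*$ be the supremum in (ii). Clearly $sep_f\ge\gamma^*$ on $K$. The same Hahn–Banach argument with constant $\alpha$ gives an admissible $L$ with $L(f)=\gamma^*$. By (i), $sep_f\le\gamma^*$ at its mean.

For (iii), use (4) with a minimizing $L$ and with $c=\bar y$. Pass to the limit along the sequence, and then let $\delta\to0$. □

### 2.2. MATRIX ARGUMENTS

For noncommuting variables $Y=(Y_1,\dots,Y_n)$, let $f^s(Y)$ be obtained by replacing each monomial of $f$ by the average of all orderings of its factors. For example, $(y_1y_2)^s=(Y_1Y_2+Y_2Y_1)/2$. The map $f\mapsto f^s$ is linear, and

$$\big((a\cdot y)^k\big)^s=(a\cdot Y)^k. \tag{5}$$

A *matrix point* of $K$ consists of real symmetric matrices $A=(A_1,\dots,A_n)$ of any common order, with $\ell_i(A)\succeq0$ for all $i$, together with a unit vector $\psi$. Constants are read as multiples of the identity. The *mean* of the matrix point is $(\psi^TA_j\psi)_{j=1}^n$. Define

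$$mat_f(\bar y):=\inf\{\psi^Tf^s(A)\psi:(A,\psi)\text{ a matrix point with mean }\bar y\}.$$

Let $*$ denote reversal of words in the $Y_j$. The following semidefinite program has as its unknown a linear functional $\Lambda$ on the real noncommutative polynomials of degree at most $2\kappa+1$:

$$\begin{aligned}\inf\ &\Lambda(f^s)\\ \text{s.t. }&\Lambda(1)=1,\quad\Lambda(Y_j)=\bar y_j,\quad\Lambda(q^*)=\Lambda(q)\ \text{ for all }j,\ q,\\ &\Lambda\big(q^*\ell_i(Y)q\big)\ge0\ \text{ for all }i\text{ and all }q\text{ with }\deg q\le\kappa .\end{aligned} \tag{6}$$

LEMMA 2 (cf. [10]). *The value of (6) is $mat_f(\bar y)$. The bound $mat_f$ is unchanged if bounded self-adjoint operators on a complex Hilbert space are allowed in place of matrices.*

*Proof.* Given such operators or matrices, $\Lambda(q)=\operatorname{Re}\langle q(A)\psi,\psi\rangle$ is feasible in (6) and has the same objective value.

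Conversely, let $\Lambda$ be feasible. With $R=\max_K|y|$, the functions $1$ and $R\pm y_j$ are nonnegative combinations of the $\ell_i$. Hence $\langle q,q'\rangle:=\Lambda(q^*q')$ is positive semidefinite on polynomials of degree at most $\kappa$, and $|\Lambda(q^*Y_jq)|\le R\langle q,q\rangle$.

On the quotient by the null space, the forms $\Lambda(q^*Y_jq')$ therefore define symmetric operators $A_j$ with $\ell_i(A)\succeq0$. Let $\psi$ be the class of $1$. By induction, $v(A)\psi$ is the class of $v$ for every word $v$ of length at most $\kappa$. Every nonempty word of length at most $2\kappa+1$ has the form $v^*Y_jv'$ for two such words. Thus $\psi^Tq(A)\psi=\Lambda(q)$ whenever $\deg q\le2\kappa+1$. □

### 2.3. MOMENTS

Define $mom_f(\bar y)$ as the infimum of $L(f)$ over the linear functionals on ordinary polynomials of degree at most $2\kappa+1$ that satisfy

$$L(1)=1,\qquad L(y_j)=\bar y_j,\qquad L(\ell_iq^2)\ge0\quad(\deg q\le\kappa) \tag{7}$$

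for all $i$ and $j$. These constraints are part of Lasserre's relaxation [12] of order $\kappa+1$. They involve moments of degree at most $d$ when $d$ is odd, and at most $d+1$ when $d$ is even.

All three bounds are invariant under invertible affine changes of variables. Adding an affine function to $f$ adds the same function to each bound.

## 3. Comparison of the Bounding Schemes

THEOREM 2. *For every polynomial $f$ and every polytope $K$ as above,*

$$sep_f\le mat_f\le mom_f\le conv_f .$$

*Proof.* Let $(A,\psi)$ be a matrix point and put $L(h)=\psi^Th^s(A)\psi$. Every affine function $\alpha\geq 0$ on $K$ satisfies $\alpha(A)\succeq0$, so the eigenvalues of $a\cdot A$ lie in $I_a$. If $g$ is a polynomial that is nonnegative on $I_a$, then (5) gives

$$L\big(g(a\cdot y)\big)=\psi^Tg(a\cdot A)\psi\ge0 .$$

Thus $L$ is admissible, and Theorem 1(i) gives the first inequality.

A functional satisfying (7), composed with the map that lets the variables commute, is feasible in (6) with the same objective value. This gives the second inequality. The third holds because integration against any probability measure on $K$ with mean $\bar y$ satisfies (7). □

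REMARK 1. The proof extends each solution of (7) to a single admissible functional, independent of $f$. The domination therefore also holds for programs whose objective and constraints are polynomials of degree at most $d$, each separated in any number of ways.

We next determine when the first inequality is an equality.

THEOREM 3. *Let $n=2$. For every admissible $L$ there are bounded self-adjoint operators $A_1,A_2$ with $\ell_i(A)\succeq0$ for all $i$, and a unit vector $\psi$, such that $L(h)=\langle h^s(A)\psi,\psi\rangle$ for all polynomials $h$. Consequently, $sep_f=mat_f$ for polynomials of every degree.*

*Proof.* Write $\mu_\theta$ and $m_k(\theta)$ for the measures and moments in (3) with $a=(\cos\theta,\sin\theta)$. Then $m_k$ is a trigonometric polynomial of degree at most $k$, and $m_k(\theta+\pi)=(-1)^km_k(\theta)$. The measures $\mu_\theta$ have uniformly bounded supports and depend weakly continuously on $\theta$. Hence

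$$d\nu(t,\theta)=d\mu_\theta(t)\,\frac{d\theta}{2\pi}$$

is a compactly supported probability measure on $\mathbb{R}\times(\mathbb{R}/2\pi\mathbb{Z})$. It is invariant under the involution $(t,\theta)\mapsto(-t,\theta+\pi)$.

*Step 1: the space.* In the complex space $L^2(\nu)$, put $\zeta=e^{i\theta}$ and $\eta=t\zeta$, so that $\bar\eta\zeta^2=\eta$. Let $M$ be the closed span of the functions $\eta^k\zeta^{2j}$ with $j,k\ge0$. Let $E$ be the orthogonal complement of $\zeta^2M$ in $M$. For $j\ge1$,

$$\int\eta^k\zeta^{2j}\,d\nu=\int m_k(\theta)e^{i(k+2j)\theta}\,\frac{d\theta}{2\pi}=0 .$$

Hence the constant function $\psi:=1$ belongs to $E$.

The subspaces $\zeta^jE$, $j\in\mathbb{Z}$, are mutually orthogonal. For even differences of exponents, this follows from the definition of $E$. For odd differences, it follows because the involution fixes every element of $M$ and changes the sign of $\zeta$.

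*Step 2: the operators.* For $e\in E$, let $Ze$ be the orthogonal projection of $\eta e$ on $E$. We have

$$\eta e\in M=E\oplus\zeta^2E\oplus\zeta^4M.$$

For $u\in M$ and $e'\in E$, the relation $\bar\eta\zeta^2=\eta$ gives

$$\langle\eta e,\zeta^4u\rangle=\langle e,\zeta^2\eta u\rangle=0,\qquad\langle\eta e,\zeta^2e'\rangle=\langle e,\eta e'\rangle=\langle Z^*e,e'\rangle .$$

Therefore $\eta e=Ze+\zeta^2Z^*e$, that is,

$$te=\zeta^{-1}Ze+\zeta Z^*e. \tag{8}$$

Put $A_1=Z+Z^*$ and $A_2=i(Z^*-Z)$. Then

$$A(\theta):=\cos\theta\,A_1+\sin\theta\,A_2=e^{-i\theta}Z+e^{i\theta}Z^* .$$

*Step 3: moments and constraints.* By Step 1, the map that sends $\zeta^je$ to the function $\theta\mapsto e^{ij\theta}e$ identifies $\bigoplus_j\zeta^jE$ isometrically with the space of square-integrable $E$-valued functions of $\theta$. Multiplication by a continuous function of $\theta$ corresponds to itself. By (8), multiplication by $t$ preserves this space and corresponds to multiplication by $A(\theta)$. Thus every trigonometric polynomial $\phi$ satisfies

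$$\int\phi\,m_k\,\frac{d\theta}{2\pi}=\langle\phi t^k\psi,\psi\rangle=\int\phi\,\langle A(\theta)^k\psi,\psi\rangle\,\frac{d\theta}{2\pi}.$$

It follows that $m_k(\theta)=\langle A(\theta)^k\psi,\psi\rangle$. Since powers of linear forms span the polynomials, (5) gives $L(h)=\langle h^s(A)\psi,\psi\rangle$ for all $h$.

Let $H(\theta)=\max_K(y_1\cos\theta+y_2\sin\theta)$. Since $t\le H(\theta)$ holds $\nu$-almost everywhere, multiplication by $H(\theta)I-A(\theta)$ is a positive operator. By continuity, $A(\theta)\preceq H(\theta)I$ for every $\theta$. Hence $\ell_i(A)\succeq0$ for all $i$.

Theorem 1(i) and Lemma 2 now give $sep_f\ge mat_f$, and Theorem 2 gives the reverse inequality. □

EXAMPLE 1. Let $x_1,x_2,x_3$ be barycentric coordinates on a triangle, and let

$$f=x_1x_2+x_2x_3+4x_1x_3=x_2+4x_3-(x_2+2x_3)^2 .$$

At a matrix point, the $x_i$ become matrices $E_i\succeq0$ with sum $I$. With $B=E_2+2E_3$,

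$$f^s=BE_1B+(I-B)E_2(I-B)+(2I-B)E_3(2I-B)\succeq0 .$$

Since $f$ vanishes at the vertices, Theorem 3 gives $sep_f=conv_f=0$.

Quadratic profiles cannot approach this bound. Define a functional on quadratics by

$$\big[L(x_ix_j)\big]=\frac19\begin{pmatrix}3&1&-1\\1&1&1\\-1&1&3\end{pmatrix}.$$

It has $L(1)=1$, and its mean is the centroid. It is nonnegative on squares. It is also nonnegative on the products $(x_i+\tau x_j)((1-\tau)x_j+x_k)$ for distinct $i,j,k$ and $0\le\tau\le1$, because any two entries above the diagonal have a nonnegative sum. Every nonnegative quadratic ridge function is a nonnegative combination of these. Hence separations with quadratic profiles give at most $L(f)=-2/9$ at the centroid.

Over a box, profiles of higher degree do not improve the bound for a quadratic.

THEOREM 4. *Let $K=\prod_j[y_j^L,y_j^U]$ and $f(y)=y^TQy+c\cdot y$. Then $sep_f(y)$ and $mat_f(y)$ both equal Shor's bound*

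$$f(y)+\min\big\{\langle Q,S\rangle:S\succeq0,\ S_{jj}\le(y_j-y_j^L)(y_j^U-y_j)\text{ for all }j\big\}. \tag{9}$$

*Proof.* We may assume that $K=[-1,1]^n$. Fix $\bar y\in K$. If $L$ is admissible with mean $\bar y$, it is nonnegative on squares of affine functions and on $1-y_j^2$. Hence $S_{ij}=L(y_iy_j)-\bar y_i\bar y_j$ is feasible in (9) at $\bar y$. By Theorem 1(i), $sep_f(\bar y)$ is at least (9).

Conversely, write a feasible $S$ as the Gram matrix of vectors $v_1,\dots,v_n$, and put

$$A_j=\begin{pmatrix}\bar y_j&v_j^T\\v_j&-\bar y_jI\end{pmatrix},\qquad\psi=\begin{pmatrix}1\\0\end{pmatrix}.$$

The eigenvalues of $A_j$ are among $\pm(\bar y_j^2+S_{jj})^{1/2}$ and $-\bar y_j$, so they lie in $[-1,1]$. This matrix point has mean $\bar y$, and $\psi^TA_iA_j\psi=\bar y_i\bar y_j+S_{ij}$. Hence $mat_f(\bar y)$ is at most (9). Theorem 2 completes the proof. □

That quadratic profiles reach (9) is known (cf. [5, 22]). Theorem 4 shows that no other profiles do better.

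COROLLARY 1. *Over a rectangle,*

$$sep_{y_1y_2}(y)=y_1y_2-\sqrt{(y_1-y_1^L)(y_1^U-y_1)(y_2-y_2^L)(y_2^U-y_2)}.$$

*A multilinear function over a box satisfies $sep_f=conv_f$ only if it is affine.*

*Proof.* The formula follows from (9). On $[0,1]^2$ it gives $-1/8$ at $(1/4,1/4)$, where the convex envelope is $0$.

A multilinear function that is not affine has a mixed second derivative that is nonzero at some vertex. Hence its restriction to some two-dimensional face has a nonzero bilinear term. After scaling and reflection, the preceding gap occurs on that face. Restricting a ridge sum to a face can only raise its bound, whereas the convex envelope is unchanged there. □

The number $-1/8$ is the classical least eigenvalue of the symmetrized product of two matrices with spectra in $[0,1]$; see Strang [20]. Table 1 compares the bounds at four points.

*Table 1.* Lower bounds for $y_1y_2$ over $[0,1]^2$

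| $y$ | `Expo` | $sep$ | $conv$ | $y_1y_2$ |
|---|---|---|---|---|
| (0, 0.5) | −0.1875 | 0 | 0 | 0 |
| (0.25, 0.25) | −0.1875 | −0.125 | 0 | 0.0625 |
| (0.5, 0.5) | 0 | 0 | 0 | 0.25 |
| (0.75, 0.75) | 0.3125 | 0.375 | 0.5 | 0.5625 |

REMARK 2. By Theorem 1(iii), there is an $\varepsilon_0>0$ with the following property. If a network with one hidden layer is within $\varepsilon_0$ of $y_1y_2$ on $[0,1]^2$, then its neuron-by-neuron bound at $(1/4,1/4)$ is below $-1/9$. The constant does not depend on the width or on the continuous activation functions.

For cubics, the separable and matrix bounds can differ.

THEOREM 5. *Let $f$ be a homogeneous cubic and $K=[0,1]^n$, $n\ge2$.*

(i) *If $f$ is convex on $\mathbb{R}^n_+$, then $mat_f\ge0$ on $K$.*

(ii) *$sep_f\ge0$ on $K$ if and only if $f$ is a sum of cubes of linear forms with nonnegative coefficients.*

*Proof.* (i) Write $f=\sum T_{ijk}y_iy_jy_k$ with $T$ symmetric. The Hessian at the $j$th unit vector is $6(T_{ijk})_{i,k}$, so this matrix is positive semidefinite. Factoring it shows that $f^s(A)=\sum T_{ijk}A_iA_jA_k$ is a sum of terms $(b\cdot A)A_j(b\cdot A)$. Each of these is positive semidefinite at a matrix point.

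(ii) Sufficiency is clear. Suppose that $sep_f\ge0$, and let $K'=[0,1/2]^n$.

*Step 1: $f$ is a limit in $L^1(K')$ of nonnegative combinations of the functions $(a\cdot y)_+^3$.* Fix $0<\delta<1$ and put $\lambda=\log(1/\delta)$. By Theorem 1(ii),

$$f(y)+\delta^3=\sum_kg_k(a_k\cdot y),$$

with $|a_k|=1$ and polynomials $g_k\ge0$ on $I_{a_k}$. Define

$$G_k(t)=\frac1\lambda\int_\delta^1s^{-4}g_k(st)\,ds,\qquad e_k(t)=tG_k'(t)-3G_k(t)=\frac{g_k(t)-\delta^{-3}g_k(\delta t)}{\lambda}.$$

Then $G_k\ge0$ on $I_{a_k}$. Since $f$ is homogeneous, we have on $K$

$$\Big|\sum_kG_k(a_k\cdot y)-f(y)\Big|\le\frac1{3\lambda},\qquad\sum_k|e_k(a_k\cdot y)|\le\frac{2f(y)+2}{\lambda}. \tag{10}$$

Drop the index $k$. Let $b$ be the maximum of $a\cdot y$ over $K'$, attained at $v$. If $b>0$, put $c=G(b)/b^3\ge0$. For $0<t\le b$,

$$G(t)-ct^3=-t^3\int_t^be(\tau)\tau^{-4}\,d\tau .$$

Let $V(t)$ and $V_0(t)$ be the $(n-1)$-volumes of the sections of $K$ and $K'$ by the hyperplane $a\cdot y=t$. For $0\le t\le\tau\le b$, translation by $(\tau-t)v/b$ shows that $V_0(t)\le V(\tau)$. Exchanging the order of integration gives

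$$\int_0^b|G(t)-ct^3|\,V_0(t)\,dt\le\frac14\int_0^b|e(\tau)|\,V(\tau)\,d\tau .$$

The same argument applies on the side $a\cdot y<0$. Hence $G(a\cdot y)$ is within $\frac14\int_K|e(a\cdot y)|\,dy$, in $L^1(K')$, of a nonnegative combination of $(a\cdot y)_+^3$ and $(-a\cdot y)_+^3$. By (10), the total error is $O(1/\lambda)$. Letting $\delta\to0$ proves the claim.

*Step 2: directions of mixed sign do not contribute.* The cone generated by the cubes $(a\cdot y)^3$ with $a\ge0$ is closed, since it has a compact base. Suppose that $f$ is outside this cone. Separation gives a cubic form $\chi$ such that the constant $\chi(\partial)f$ is negative, while $\chi(\partial)(a\cdot y)^3=6\chi(a)\ge0$ for $a\ge0$. After a small perturbation, $\chi(a)>0$ for all nonzero $a\ge0$.

Let $\phi$ be a smooth probability density supported in the interior of $K'$. Let $\rho$ be smooth, positive in the interior of $K'$, and zero elsewhere. For $C>0$, the functional

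$$J(h)=\int h\,\big(-\chi(\partial)\phi+C\Delta^2\rho\big)$$

is continuous on $L^1(K')$. Integration by parts gives $J(f)=\chi(\partial)f<0$ and, for unit vectors $a$,

$$J\big((a\cdot y)_+^3\big)=6\chi(a)\int_{a\cdot y>0}\phi+6C\int_{a\cdot y=0}\rho. \tag{11}$$

The first term can be negative only on the compact set of unit vectors $a$ for which $\chi(a)\le0$ and $a\cdot y\ge0$ somewhere on the support of $\phi$. Each such $a$ has both a negative and a positive entry, so the hyperplane $a\cdot y=0$ meets the interior of $K'$. The last integral in (11) is thus positive and continuous on this compact set.

For large $C$, (11) is therefore nonnegative for all unit $a$. Step 1 then gives $J(f)\ge0$, a contradiction. □

THEOREM 6. *Let $K$ be a box in $\mathbb{R}^n$. Then $sep_f=mat_f$ for all polynomials $f$ of degree at most $d$ if and only if $n\le2$ or $d\le2$.*

*Proof.* For $n=1$ we have $sep_f=conv_f$, and Theorem 2 applies. Theorems 3 and 4 cover the remaining cases of equality. For $n,d\ge3$, take $K=[0,1]^n$ and

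$$f=(y_1+y_2+y_3)^3+3(y_1^3+y_2^3+y_3^3)-9y_1y_2y_3 .$$

Here

$$\frac13\frac{\partial f}{\partial y_1}=\Big(2y_1+\frac{y_2+y_3}2\Big)^2+\frac34(y_2-y_3)^2,$$

and similarly for $y_2$ and $y_3$. The Hessian of $f$ at $y$ is $\sum_j y_j\nabla^2(\partial f/\partial y_j)$, so $f$ is convex on $\mathbb{R}^n_+$. Thus $mat_f\ge0$. The coefficient of $y_1y_2y_3$ is $-3$, so Theorem 5(ii) shows that $sep_f$ takes a negative value. □

We now return to the product $\varphi^p$.

THEOREM 7. *Let $K=\prod_{j=1}^p[y_j^L,y_j^U]$ and $U=\max_K|\varphi^p|$.*

(i) *$sep_{\varphi^p}\ge-U$ on $K$.*

(ii) *Let $r>1$, and let $m\ge2$ be an integer with $r^{m-1}\ge16m^2$. Suppose that $p\ge m$ and $0\le y_j^L\le y_j^U/r$ for all $j$. Then*

$$\min_Ksep_{\varphi^p}\le-\frac{U}{6m^2},$$

*and the fraction of the volume of $K$ on which $sep_{\varphi^p}\ge0$ is at most*

$$7m\sqrt p\,\Big(\frac{r+1}{2r}\Big)^{(p-m)/2}.$$

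*Proof.* Scale the variables so that $\max_K|y_j|=1$ for all $j$. Then $U=1$.

(i) The Fourier series of the triangular wave gives, for $-1\le t\le1$,

$$t=\sum_{k\in2\mathbb{Z}+1}\frac4{\pi^2k^2}\,e^{ik\pi(1-t)/2}.$$

Multiplying $p$ such series and taking real parts, we obtain

$$\varphi^p(y)=\sum_{k\in(2\mathbb{Z}+1)^p}\Big(\prod_{j=1}^p\frac4{\pi^2k_j^2}\Big)\cos\Big(\frac\pi2\sum_{j=1}^pk_j(1-y_j)\Big).$$

The weights are positive and sum to one. The partial sums are therefore ridge sums that converge uniformly to $\varphi^p$ and have bounds at least $-1$. Theorem 1(iii) proves the claim in the interior of $K$, and convexity extends it to the boundary.

(ii) Put $s=1/r$, $b=(1+s)/2$ and $\beta=(1-s^m)/(2m)$. The matrices

$$B=\frac12\begin{pmatrix}1+s&1-s\\1-s&1+s\end{pmatrix},\qquad D=\begin{pmatrix}1&0\\0&s\end{pmatrix}$$

both have eigenvalues $s$ and $1$. Take $A_1=B$, $A_2=\dots=A_m=D$, and $A_j=I$ for $j>m$. Then

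$$(\varphi^p)^s(A)=\frac1m\sum_{k=0}^{m-1}D^kBD^{m-1-k}=\begin{pmatrix}b&\beta\\\beta&b\,s^{m-1}\end{pmatrix}. \tag{12}$$

We have $s^{m-1}\le1/(16m^2)\le1/64$, and hence $63/(128m)\le\beta\le1/4$. For the unit vector $\psi$ proportional to $(-\beta,1)$,

$$\psi^T(\varphi^p)^s(A)\psi\le\frac{s^{m-1}-\beta^2}{1+\beta^2}\le-c,\qquad c:=\frac1{6m^2}.$$

By Theorem 2, $sep_{\varphi^p}(y^0)\le-c$ at the mean $y^0$ of this matrix point. This proves the first assertion. Note that $y_j^0=1$ for $j>m$.

For $y\in K$, let

$$\omega=\min_j\frac{\min\{y_j-y_j^L,\ 1-y_j\}}{1-y_j^L}.$$

Then $y=\omega y^0+(1-\omega)y'$ for some $y'\in K$, and $y_j'\le y_j$ for $j>m$. Since $sep_{\varphi^p}$ is convex and at most $\varphi^p$,

$$sep_{\varphi^p}(y)\le-c\,\omega+\prod_{j>m}y_j .$$

Let $y$ be uniform on $K$, and let $\tau>0$. Then $\Pr(\omega\le\tau)\le2p\tau$, and the product on the right has expectation at most $b^{p-m}$. By Markov's inequality,

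$$\Pr\big(sep_{\varphi^p}(y)\ge0\big)\le2p\tau+\frac{b^{p-m}}{c\,\tau}.$$

The minimum of the right side over $\tau$ is $2\sqrt{12}\,m\sqrt p\,b^{(p-m)/2}$, and $2\sqrt{12}<7$. □

EXAMPLE 2. For $s=1/2$ and $m=9$, the matrix (12) has negative determinant. Hence, for every $p\ge9$, every separable bound for $\varphi^p$ over $[1,2]^p$ takes a negative value, although $\varphi^p\ge1$ there.

REMARK 3. (i) For even $p$, `Expo` gives $-p^p/(2\,p!)$ at the center of $[-1,1]^p$. By Theorem 7(i), the supremum over all separations at that point is $-1$, which is the value of the convex envelope. A change of identity can therefore improve `Expo` by an exponential factor.

(ii) The `rAI` bound is nonnegative over nonnegative boxes, and the `Loga` bound is positive over positive boxes. Under the hypotheses of Theorem 7(ii), the dominance of these two schemes proposed in [15, Conjecture 2] thus holds against *every* separation, outside an exponentially small fraction of the box. For `Loga`, the pointwise conjecture is false in general. At $(0.9,0.9)\in[0.01,1]^2$, `Expo` gives about $0.565$ and `Loga` about $0.394$.

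## 4. Conclusions

Every bound obtained by separating a polynomial into univariate functions of linear forms remains valid for matrix arguments. As a result, one semidefinite program, of polynomial size for fixed degree, dominates all such bounds over a polytope. Over polygons, and for quadratics over boxes, this program gives their supremum exactly. Over boxes, no other pair of dimension and degree has this property for all polynomials.

For products, a better identity removes an exponential factor from the error of the exponent transformation on the symmetric cube. Over nonnegative boxes whose ratios of bounds stay above a fixed $r>1$, however, no identity certifies even the sign of a long product. We have not determined $sep_{\varphi^p}$ exactly for $p\ge3$, nor the number of terms needed to approach $sep_f$ within a given tolerance.
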